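# Runtime Analysis of Random Local Search on Jump Function with Auxiliary Objectives Selected without Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Methods such as EA+RL observe the run in order to choose the next objective to optimize. To know what these observations are worth, one needs the runtime of the best sequence of objectives fixed before the run. We study this runtime for random local search on JUMP with the auxiliary objectives LEFTBRIDGE and RIGHTBRIDGE.**

Let $n$ be the string length and $l$ the plateau width, with $1\le l\le n/2-1$. We prove that the best fixed sequence has expected runtime $\Theta(n^2\log n/l)$, the order of the known upper bound for EA+RL with restarts. Now let $l/n\to\lambda$. For $\lambda<1/5$ the runtime is $(1+o(1))\frac{n-l-1}{l+1}\,n\ln n$, and this formula fails for $1/5<\lambda<1/2$. A discontinuous phase transition occurs at $\lambda^*=(\sqrt5-1)/4$. Above it, a fixed sequence achieves $(1+o(1))n\ln n$, and feedback cannot improve the leading term. Below it, every fixed sequence is slower than a simple adaptive rule by a factor bounded away from one. The leading constant for $1/5\le\lambda\le\lambda^*$ remains open.

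## I. INTRODUCTION

Auxiliary objectives can lead a search across plateaus and out of local optima [10]. When several are available, one has to decide which to use at each iteration. Early methods decided without looking at the run: Jensen [9] switched objectives after fixed periods, and Lochtefeld and Ciarallo [11] studied deterministic sequences. Later methods use feedback.

### A. Selecting Objectives with and without Feedback

The EA+RL method [5] selects objectives by reinforcement learning. Antipov and Buzdalova [1] analysed it with random local search (RLS) on JUMP with two auxiliary objectives, one for each plateau. With restarts, they proved an expected runtime of $O(n^2\log n/l)$. Bendahi, Fradin and Lerasle [3] obtained $\Theta(n^2/l^2+n\log n)$ with a different reward, after extending both auxiliary objectives by one level.

These works measure learning against plain RLS or against another learner. A stronger competitor is a *schedule*, that is, a sequence of objectives chosen before the run.

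### B. Research Questions

We ask two questions about the problem from [1]. (i) What is the smallest expected runtime of a schedule? (ii) For which $l$ does feedback give an asymptotic advantage?

The difficulty lies at the local optimum. Only an auxiliary objective lets the search leave it, and that objective accepts a move in either direction. An adaptive rule sees a wrong move and tries again. A schedule must serve lucky and unlucky runs with the same objective, and repairing the unlucky runs undoes the progress of the lucky ones.

### C. Optimizing JUMP Function with a Schedule

Theorem 1 answers the first question up to constant factors for all $l$, and with the leading constant when $l/n$ has a limit outside $[1/5,\lambda^*]$. The answer to the second question is a threshold at $\lambda^*\approx0.309$, which is half the inverse golden ratio.

The closest earlier results on feedback-free switching concern acceptance operators. Doerr et al. [7] proved lower bounds for independent choices at a fixed rate. Bendahi et al. [2] proved upper bounds for random phases of expected length $\Theta(n\log n)$, and our simplest schedule uses the same idea of long phases. Our lower bounds hold for all sequences of objectives. Fixed sequences have also been optimized for Parrondo games [6] and compared with adaptive rules for sorting [4]. We are not aware of such results for auxiliary objectives on JUMP.

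Section II states the problem and the main result. Section III constructs the schedules, and Section IV proves the lower bounds. Section V compares schedules with adaptive selection.

## II. PROBLEM STATEMENT

### A. Algorithm Description

As in [1], RLS starts from the all-zero string. In iteration $t$ it inverts a uniformly random bit and keeps the offspring unless the objective $f_t$ decreases. The runtime $T$ is the number of iterations until the all-ones string is found.

A schedule $f_1,f_2,\dots$ may depend on $n$ and $l$. It may be random, but it is independent of the mutations. Let $B(n,l)$ be the infimum of $E[T]$ over all schedules. By conditioning on the schedule, it suffices to prove lower bounds for deterministic ones.

### B. Definition of Objectives

Let $|x|$ be the number of ones in $x$, and let $1\le l\le n/2-1$. Each objective equals $|x|$ on the set below and zero elsewhere:

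- JUMP, written $J$: $l<|x|<n-l$ or $|x|=n$;
- LEFTBRIDGE, written $L$: $|x|\le l$;
- RIGHTBRIDGE, written $R$: $|x|\ge n-l$.

Let $X_t$ be the number of zeros after $t$ iterations, with $X_t=0$ for $t\ge T$. Put
$$m=l+1,\qquad p=m/n,\qquad q=1-p,\qquad r=p/q.$$
A *set step* sets a uniformly random bit to one, and a *flip step* inverts it. The objectives act as follows.

| Zone | $J$ | $R$ | $L$ |
|---|---|---|---|
| gap, $1\le X<m$ | flip | set | flip |
| local optimum, $X=m$ | no move | flip | flip |
| slope, $m<X\le n-m$ | set | flip | flip |
| left plateau, $X>n-m$ | flip | flip | set (no move if $X=n-m+1$) |

We call a mutation *improving* if it inverts a zero.

### C. Main Result and Tools

**Theorem 1** (Best schedule)**.** *Uniformly in $1\le l\le n/2-1$, we have $B(n,l)=\Theta(n^2\log n/l)$. Suppose further that $l/n\to\lambda$, and let $\lambda^*=(\sqrt5-1)/4$.*

1. *If $\lambda<1/5$, then $B(n,l)=(1+o(1))\frac{n-l-1}{l+1}\,n\ln n$.*
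2. *If $1/5\le\lambda<\lambda^*$, then*
$$\frac{49}{48}\le\liminf\frac{B(n,l)}{n\ln n}\le\limsup\frac{B(n,l)}{n\ln n}\le\frac{1-\lambda}{\lambda},$$
*and the last inequality is strict for $\lambda>1/5$.*
3. *If $\lambda>\lambda^*$, then $B(n,l)=(1+o(1))n\ln n$.*

From now on $l/n\to\lambda$ and $n$ is large. A probability is *negligible* if it is $n^{-\omega(1)}$. A *free process* is the number of zeros under a prescribed sequence of set and flip steps applied to a fixed string.

**Lemma 1** (Concentration)**.**

1. *For a free process $Y$, a set step maps $y=E[Y]/n$ to $y-y/n$, and a flip step maps it to $y+(1-2y)/n$. For each $t$, the event $|Y_t-E[Y_t]|\ge n^{0.6}$ has negligible probability.*
2. *Let a string have $d$ zeros, and put $\mu=d(1-1/n)^t$. With probability at least $1-e^{-\mu/8}$, at least $\mu/2$ of these zeros are not chosen in the next $t$ iterations.*

*Proof:* The recursions are immediate. They are affine with slope at most $1-1/n$, so the $i$-th increment of the Doob martingale of $Y_t$ lies in an interval of length at most $2(1-1/n)^{t-i}$. The squares of these lengths sum to at most $4n$. The Azuma–Hoeffding inequality gives the bound $2\exp(-n^{0.2}/2)$.

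The second claim is the Chernoff bound for the indicators of empty bins, which are negatively associated [8]. ∎

We also use the random walk $W$ that starts at $0$ and makes steps $+1$ and $-1$ with probabilities $q$ and $p<1/2$. It ever reaches $-1$ with probability $r$. Its first hitting time $\tau$ of $1$ satisfies
$$\Pr[\tau=2i+1]=C_i\,p^iq^{i+1},\tag{1}$$
where $C_i=4^{i-o(i)}$ is the Catalan number.

## III. RUNTIME ANALYSIS OF GOOD SCHEDULES

Each of our schedules repeats a *round*. If a round has length $t$ and finds the optimum with probability at least $\rho$ from every string, then $E[T]\le t/\rho$. Put
$$g=\lceil n\ln\ln n\rceil,\qquad a=\lceil n\ln(n/m)\rceil+2g,\qquad b=\lceil n\ln m\rceil+2g.$$
Then $a+b=(1+o(1))n\ln n$. From the gap, $b-g$ iterations of $R$ leave at most $1/\ln n$ zeros in expectation, so they find the optimum with probability $1-o(1)$. We write $J^a$ for $a$ consecutive iterations of $J$.

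### A. One or Two Attempts per Round

**Theorem 2** (Long blocks)**.** *If $\lambda<1/2$, then $B(n,l)\le(1+o(1))\,n\ln n/r$. If $1/5<\lambda<1/2$, then $\limsup B(n,l)/(n\ln n)<(1-\lambda)/\lambda$.*

*Proof:* Consider the round $J^aR^b$. In the gap and on the left plateau, $J$ has drift at least $1-2p$ towards $[m,n-m]$. So this interval or the optimum is reached in expected time $O(n)$, and within $g$ iterations with probability $1-o(1)$. After that, $J$ makes set steps until $X=m$. A free process with $a-g$ set steps ends with mean at most $m/\ln n$. By Markov's inequality, $J^a$ therefore ends with $X\in\{0,m\}$ with probability $1-o(1)$.

From $m$, the first $g$ iterations of $R$ enter the gap with probability at least $(1-o(1))r$. For $\lambda=0$ the first iteration suffices. For $\lambda>0$, any fixed number of steps converges in law to the steps of $W$ with $p=\lambda$. This proves the first claim.

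For the second claim, use the round $J^aRJ^jR^b$ with a constant $j$, and evaluate $p,q,r,\tau$ at $p=\lambda$. If the single $R$ enters the gap, the run is still there after $J^j$ with limiting probability $\Pr[\tau>j]$. If it moves to $m+1$, the run is still there with limiting probability $q^j$. In the other cases the run is back at $m$ or has found the optimum.

From the gap, from $m$ and from $m+1$, the block $R^b$ succeeds with probability at least $1-o(1)$, $r-o(1)$ and $r^2-o(1)$, respectively. Hence the round succeeds with probability at least
$$r+p(1-r)\bigl(\Pr[\tau>j]-q^j\bigr)-o(1).$$
Since $p>1/5$, we have $4pq>q^2$. By (1), $\Pr[\tau>j]>q^j$ for a large even $j$. ∎

### B. Many Attempts per Round

For wide plateaus, the unlucky runs can be brought back before the lucky ones leave the gap.

**Theorem 3** (Wide plateaus)**.** *If $\lambda>\lambda^*$, then $B(n,l)\le(1+o(1))n\ln n$.*

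*Proof:* First let $\lambda<1/2$. With $\varphi=(1+\sqrt5)/2$ we have
$$\tfrac12\varphi^{-1}=\tfrac12(1-\varphi^{-2})=\lambda^*.\tag{2}$$
Put $h=\lceil n\ln\varphi\rceil$ and consider the cycle $R^gJ^h$. By Lemma 1 and (2), the following two claims fail with negligible probability.

*Every cycle ends with $X\le m$.* After $R^g$, either $X<m$, or all steps were flips and $X=n/2+o(n)$. The objective $J$ preserves $X\le m$. If $m<X\le n/2+o(n)$, the run is on the slope. There $h$ set steps would lead to $(\lambda^*+o(1))n<m$ zeros, so the run reaches $m$.

*If $X<m$ after the first iteration of a cycle, then $X<m$ at its end.* The block $R^g$ leaves $o(n)$ zeros. During the next $h$ flip steps, their number stays below $(\lambda^*+o(1))n<m$.

A cycle that starts at $m$ enters the gap in its first iteration with probability $p>0.3$. So after $\lceil\ln\ln n\rceil$ cycles, which take $o(n\ln n)$ iterations, $X<m$ holds with probability $1-o(1)$. Appending $R^b$ gives the required round.

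Now let $\lambda=1/2$. Select objectives uniformly at random for $g$ iterations. At level $d\ge1$, the value $X$ increases with probability $\frac23(1-d/n)$. It decreases with probability $d/n$, except at $d=m$ and $d=n-m+1$, where this probability is $\frac23d/n$.

For $d\ge0.42n$, the ratio of the increase probability to the decrease probability is below $0.93$, except at those two levels, where it is below $1.4$. The usual birth–death recursion shows that descending one such level takes expected time $O(1)$. Thus $X\le0.42n$ is reached in expected time $O(n)$. By the gambler's ruin formula, a subsequent climb to $0.45n$ within $g$ iterations has negligible probability. So the block ends with $X<m$ with probability $1-o(1)$, and we again append $R^b$. ∎

## IV. LOWER BOUNDS FOR ALL SCHEDULES

In this section $\lambda<\lambda^*<0.31$ and the schedule is deterministic. All asymptotic estimates are uniform in the schedule. Fix $\varepsilon\in(0,0.1)$ and put
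$$K=\lfloor(1-3\varepsilon)n\ln n\rfloor,\qquad k=\lceil n^{1-\varepsilon}\rceil,\qquad i_0=\lceil30n^{0.6}\rceil,$$
$$H=\max\{2k,\lfloor n\ln m-\varepsilon n\ln n\rfloor\},\qquad \eta=\frac1{m\ln^2n}.$$
Let $S$ be the last time at which $X_S=m$. The key statement limits what any $K$ iterations can achieve.

**Lemma 2** (Round lemma)**.** *If $X_0=m$, then $\Pr[T<\infty,\ S<K]\le\rho$. Here $\rho=(1+o(1))r$ for $\lambda<1/5$, and $\rho=48/49+o(1)$ for $1/5\le\lambda<\lambda^*$.*

To prove it, we first show that a schedule which serves the lucky runs loses the unlucky ones for a long time. We then estimate how many runs are unlucky.

### A. Promising Iterations: Unlucky Runs Do Not Return

Let $v_s$ be the probability of reaching $0$ before $m$, given $X_s=m-1$. Let $\pi_s=\Pr[X_{s-1}=m]$ if $f_s\ne J$, and $\pi_s=0$ otherwise. The probability in Lemma 2 equals
$$\sum_{s=1}^K\pi_s\,p\,v_s.\tag{3}$$
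Call $s$ *promising* if $v_s\ge\eta$.

The sum $\sum_{s\le K}\pi_s$ is the expected number of departures from $m$. Between two departures the run moves from $m+1$ to $m$, unless the earlier departure was a move from $m$ to $m-1$. An iteration makes one of these two moves with probability at most $(m+1)/n$. Hence $\sum_{s\le K}\pi_s\le1+(m+1)\ln n$, and **the non-promising $s$ contribute only $o(p)$ to (3).**

**Lemma 3** (No early finish)**.** *Given $X_s=m-1$, the optimum is found by time $s+H$ with probability $o(\eta)$.*

*Proof:* All $m-1$ zeros must be chosen. If $H=2k$, this has probability at most $(2k/n)^{m-1}=O(n^{-\varepsilon}/m)$. Otherwise apply Lemma 1(2) with $\mu=\Omega(n^\varepsilon)$. ∎

**Lemma 4** (No return)**.** *Let $s$ be promising.*

1. *For $i_0\le i\le H$, fewer than half of $f_{s+1},\dots,f_{s+i}$ equal $J$.*
2. *Whatever the value of $X_{s+i_0}$, the following event has negligible probability: $X\ge m$ throughout $[s+i_0,s+k]$, but $X\le m$ at some time in $[s+k,s+K]$.*

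*Proof:* Define two free processes.

- $U$ starts at $m-1$. Its $i$-th step is a set step if $f_{s+i}=R$ and a flip step otherwise.
- $Y$ starts at $m+1$. Its $i$-th step is a set step if $f_{s+i}=J$ and a flip step otherwise.

Put $u_i=E[U_i]/n$ and $y_i=E[Y_i]/n$.

*The mean on the gap side.* By Lemma 3, a run with $X_s=m-1$ stays in the gap until time $s+H$ with probability at least $\eta/2$. In the gap it behaves as $U$. Since $\eta/2$ is not negligible, Lemma 1 gives
$$u_i\le p+n^{-0.4}\le0.31\qquad(i\le H).\tag{4}$$
So every iteration changes $nu_i$ by at least $-0.31$, and an iteration of $J$ changes it by at least $0.38$. If at least half of the first $i$ objectives are $J$, then $0.035\,i\le n(u_i-u_0)\le n^{0.6}+1$. This forces $i<i_0$ and proves the first claim.

*The mean on the slope side.* Put $\sigma_i=\sqrt{1-2u_i}$. By (4), $\sigma_i\in[0.6,1]$. Let $c_0=p/\sigma_0$. Then
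$$c_0\to\frac{\lambda}{\sqrt{1-2\lambda}}<\frac12,$$
where the inequality is equivalent to $\lambda<\lambda^*$. Let $c_i=c_{i-1}$ if $f_{s+i}=J$, and $c_i=c_{i-1}+(1-2c_{i-1})/n$ otherwise. Thus $c_i\le1/2$. We claim that
$$y_i\ge c_i\sigma_i\qquad(i\le H).\tag{5}$$
This holds for $i=0$. An iteration of $J$ multiplies $y$ by $1-1/n$ and $\sigma$ by $\sqrt{1-2/n}\le1-1/n$, so it preserves (5).

For $R$ or $L$, write $\sigma=\sigma_{i-1}$. Then $\sigma_i^2\le\sigma^2+(1-\sigma^2)/n$, so $\sigma_i\le\sigma+(1-\sigma^2)/(2n\sigma)$. Using $c_i\le1/2$ and $1+\sigma\le4\sigma$, we obtain
$$c_i\sigma_i\le c_i\sigma+\frac{1-\sigma}{n}=\Bigl(1-\frac2n\Bigr)c_{i-1}\sigma+\frac1n\le y_i.$$
This proves (5).

Let $k\le i\le H$. By the first claim, $c_i-c_0\ge(\frac12-c_0)(1-e^{-k/n})=\Omega(n^{-\varepsilon})$. By (4), $\sigma_i\ge\sigma_0-O(n^{-0.4})$. So (5) gives $y_i\ge p+\Omega(n^{-\varepsilon})$. Also, $y_i\le1/2$ for all $i$. By Lemma 1 there is a constant $\beta>0$ such that, up to negligible probability,
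$$Y_i\le0.6n\quad(i\le H),\qquad Y_i\ge m+2\beta n^{1-\varepsilon}\quad(k\le i\le H).\tag{6}$$

*Coupling with the run.* Suppose $X_{s+i_0}\ge m$, so that $X_{s+i_0}-Y_{i_0}\ge-i_0-1$. From then on, drive both processes by the same uniform numbers $\xi\in[0,1]$. A process with $d$ zeros has an improving mutation if $\xi\le d/n$.

The inequality $X-Y\ge-i_0-1$ persists as long as $X\ge m$ and $Y\le0.6n$. Indeed, if $X>Y$, the new difference is at least $-1$. If $X\le Y$, the run is at $m$ or on the slope. Then $X$ decreases only if $Y$ does, and $Y$ increases only if $X$ does.

If (6) holds and $X\ge m$ throughout $[s+i_0,s+k]$, induction now gives $X_{s+i}\ge m+\beta n^{1-\varepsilon}$ for $k\le i\le H$. This suffices when $H\ge K$.

Otherwise $K-H\le(1-2\varepsilon)n\ln n-n\ln m+1$. Apply Lemma 1(2) at time $s+H$, with $\mu=\Omega(mn^\varepsilon)$. Up to negligible probability, more than $m$ zeros remain untouched until time $s+K$. ∎

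### B. Narrow Plateaus: A Race between Two Walks

Consider a simplified model on the integers, in which every mutation is improving with the same probability $p$. Fix a finite word of objectives. Let $v$ be the probability that a walk started at $m-1$ and following the gap rules avoids $m$ during this word. Let $w$ be the same probability for a walk started at $m+1$ and following the slope rules.

**Lemma 5** (Race lemma)**.** *For every $0<p\le1/5$ and every word, $w\ge(1-r)v$, where $r=p/(1-p)$.*

*Proof:* Replacing $L$ by $R$ leaves $w$ unchanged and does not decrease $v$. So assume that only $R$ and $J$ occur. Let $i(t)$ and $j(t)$ be their numbers among the first $t$ letters. Let $A$ count the successes in Bernoulli($p$) trials, independently of $W$. Using separate randomness for the two letters, we have
$$v=\Pr[\forall t:\ W(j(t))\le A(i(t))],\qquad w=\Pr[\forall t:\ A(j(t))\le W(i(t))].$$
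Since $A$ is non-decreasing, we may replace $W$ in the first formula by its running maximum $M$. The process $M$ increases by one after independent waiting times distributed as $\tau$.

For the second formula, let $\mathcal E$ be the event that $W$ is never negative, so that $\Pr[\mathcal E]=1-r$. Put $F(i)=\min_{i'\ge i}W(i')$. Given $\mathcal E$, the process $F$ has the same law as $M$. This is a known decomposition (cf. [13]), and it can be checked as follows.

Cut $W$ just after its last visits to $0,1,2,\dots$, which are the jump times of $F$. Each piece is a Dyck path followed by an upward step. The probability that $\mathcal E$ holds and the first pieces are prescribed ones is $1-r$ times the product of their path probabilities. So, given $\mathcal E$, the lengths of the pieces are independent with law (1).

As $W\ge F$, we obtain
$$v=\Pr[\forall t:\ M(j(t))\le A(i(t))],\qquad w\ge(1-r)\Pr[\forall t:\ A(j(t))\le M(i(t))],\tag{7}$$
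with $A$ and $M$ independent.

Now we use $p\le1/5$. The function $\psi(d)=d\,2^{d-1}$ satisfies $p\psi(d+1)+q\psi(d-1)\le q\psi(d)$ for $d\ge1$, because $p/q\le1/4$. Applying this to $1-W$ stopped at $0$ gives $\Pr[\tau>j]\le q^j$. So the waiting times of $M$ are stochastically at most those of $A$, and the two processes can be coupled with $A\le M$ at all times.

Take two independent coupled pairs $(A_1,M_1)$ and $(A_2,M_2)$. Then $M_1(j)\le A_2(i)$ implies $A_1(j)\le M_2(i)$. By (7), the lemma follows. ∎

*Proof of Lemma 2 for $\lambda<1/5$:* Let $w_s$ be the probability that $X>m$ throughout $[s,s+K]$, given $X_s=m+1$.

Let $s$ be promising. In the $k$ iterations after time $s$, a run started at $m\pm1$ has improving mutations with probability at most $p'=(m+k)/n\le1/5$. Couple it with the simplified model with parameter $p'$ and word $f_{s+1}\dots f_{s+k}$, whose probabilities we denote by $v'$ and $w'$. Under this coupling:

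- a run from $m-1$ stays in the gap during these iterations with probability at most $v'$, so Lemma 3 gives $v'\ge(1-o(1))v_s$;
- a run from $m+1$ stays above $m$ during these iterations with probability at least $w'$, so Lemma 4 gives $w_s\ge w'-n^{-\omega(1)}$.

Since $p'-p=o(1)$ and $v_s\ge\eta$, Lemma 5 yields $w_s\ge(1-r-o(1))v_s$.

The terms $\pi_spv_s$ and $\pi_sqw_s$, for $1\le s\le K$, are probabilities of pairwise disjoint events. Indeed, each event fixes $s-1$ as the last visit to $m$ up to time $K$, and fixes the direction of departure. If $P$ is the contribution of the promising $s$ to (3), then
$$1\ge P+\frac qp\,(1-r-o(1))P=\frac{1-o(1)}{r}\,P.$$
So $P\le(1+o(1))r$, and the remaining terms add $o(p)$. ∎

### C. Intermediate Plateaus: Splitting the Schedule

For $p>1/5$ the comparison of waiting times fails. Instead, we split the schedule at a suitable time and read its first part backwards, as is done for queues [12].

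*Proof of Lemma 2 for $1/5\le\lambda<\lambda^*$:* Up to probability $o(1)$, a run counted in (3) has $X_{s-1}=m$ for some promising $s\le K$. Condition on the first such $s$. It suffices to show that $X_{s+K}>m$ with probability at least $1/49-o(1)$, since this excludes the event $\{T<\infty,\ S<K\}$.

Let $D_t$ be the number of objectives $J$ among $f_1,\dots,f_t$ minus the number of other objectives. Let $t^*$ be the first maximizer of $D$ on $[s-1,s+k]$. By Lemma 4(1), $t^*\le s+i_0$.

On this time interval $0<X\le0.31n$. Generate the mutations by uniform numbers $\xi_t$ as before. Put $\theta=9/8$ and $\kappa=0.31\theta+0.69$. Direct calculation gives
$$0.31\theta+0.69/\theta\le1/\kappa,\qquad \theta\kappa>7/6.\tag{8}$$

*Before $t^*$.* Let $\delta_t=1$ if $\xi_t\le0.31$. Otherwise let $\delta_t=-1$ for $f_t=J$ and $\delta_t=0$ for $f_t\neq J$. On entering the gap and inside it, $X_{t-1}-X_t\le\delta_t$.

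Suppose $X_{t^*}<m$, and let $t\ge s-1$ be the last visit to $m$ before $t^*$. Then $\delta_{t+1}+\dots+\delta_{t^*}\ge1$, and $D_{t^*}-D_t\ge1$ by the choice of $t^*$. By (8),
$$\theta^{\delta_{t+1}+\dots+\delta_{t^*}}\,\kappa^{D_{t^*}-D_t}$$
is a non-negative supermartingale as $t$ decreases from $t^*$, and it starts at $1$. By the maximal inequality, it reaches $\theta\kappa$ with probability at most $6/7$. Hence $\Pr[X_{t^*}\ge m]\ge1/7$.

*After $t^*$.* Let $\delta'_t=1$ if $\xi_t\le0.31$. Otherwise let $\delta'_t=0$ for $f_t=J$ and $\delta'_t=-1$ for $f_t\ne J$. While $X_{t-1}\ge m$, we have $X_{t-1}-X_t\le\delta'_t$.

Suppose $X_{t^*}\ge m$ and the run next enters the gap at a time $t\le s+k$. Then $\delta'_{t^*+1}+\dots+\delta'_t\ge1$. Moreover $f_t\ne J$, so $D_t=D_{t-1}-1\le D_{t^*}-1$. By (8),
$$\theta^{\delta'_{t^*+1}+\dots+\delta'_t}\,\kappa^{D_{t^*}-D_t}$$
is a non-negative supermartingale as $t$ increases. So such an entry has conditional probability at most $6/7$.

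Thus, with probability at least $1/49$, we have $X\ge m$ throughout $[t^*,s+k]$. Lemma 4(2) completes the proof. ∎

### D. Expected Runtime

*Proof of Theorem 1:* Every position must be chosen at least once. By the coupon collector bound, $E[T]\ge n\ln n$ for every selection rule, with or without feedback. Together with Theorem 3, this proves part 3.

Let $\lambda<\lambda^*$, and assume $E[T]<\infty$. The run must visit $m$. The event $S\ge jK$ says that it visits $m$ at or after time $jK$. Apply Lemma 2 at the first such visit, to the rest of the schedule. This gives
$$\Pr[S\ge(j+1)K\mid S\ge jK]\ge1-\rho,\qquad\text{so}\qquad E[S]\ge K(1/\rho-1).$$
If $\lambda=0$, then $\rho\to0$ and $E[T]\ge(1-o(1))K/\rho$.

If $\lambda>0$, the same bound follows once we show $E[T-S]\ge(1-o(1))K$. We may assume $E[T]\le n^{3/2}$, since $K/\rho=O(n\ln n)$. Then $S\le n^2$ with probability $1-o(1)$. By Lemma 1(2) with $\mu=\Omega(n^{3\varepsilon})$ and a union bound, it is negligibly likely that some visit to $m$ up to time $n^2$ is followed by the optimum within $K$ iterations. Hence $T-S\ge K$ with probability $1-o(1)$.

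Letting $\varepsilon\to0$ gives the lower bounds in parts 1 and 2. The upper bounds are Theorem 2.

Finally, these bounds give $B(n,l)=\Theta(n^2\log n/l)$ whenever $l/n$ converges, including the limit $\lambda^*$. Every sequence of pairs $(n,l)$ has a subsequence on which $l/n$ converges, so the estimate is uniform. ∎

## V. COMPARISON WITH ADAPTIVE SELECTION

As a baseline, consider the rule that selects $J$ when $l<J(x)<n-l-1$ and $R$ otherwise. It observes only the current target value.

For $\lambda<1/2$, this rule leaves the left plateau in expected time $O(n)$ by additive drift. It passes each level $d\ne m$ of the slope and the gap for the first time in expected time $n/d$. The expected time $t_m$ to get from $m$ to $m-1$ satisfies $t_m=1+q\,(n/(m+1)+t_m)$. Solving this and summing gives
$$E[T]\le n\ln n+\frac{n(n+1)}{(l+1)(l+2)}+O(n).$$

With Theorem 1, this answers the second research question.

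- For $\lambda>\lambda^*$, feedback does not improve the leading term.
- For $0<\lambda<\lambda^*$, it gains an asymptotic factor of at least $49/48$. For $0<\lambda<1/5$, the factor is exactly $(1-\lambda)/\lambda$.
- For $\lambda=0$, the gain is unbounded. At $l=\Theta(\sqrt{n/\log n})$ it is $\Theta(\sqrt{n\log n})$.

The bound $O(n^2\log n/l)$ from [1] therefore has the order of the best performance without feedback. For $\lambda<1/2$, reaching this order requires knowing neither $l$ nor which objective is which. Number the objectives arbitrarily and repeat blocks of length $\lceil2n\ln n\rceil$ in the order $1,2,3,1,3,2$. In every period a block of $J$ is followed by a block of $R$, so the proof of Theorem 2 applies.

The exact definition of the bridges matters. In the variant of [3], RIGHTBRIDGE includes the local optimum, so $R$ makes a set step there. For $\lambda<1/2$, the round $J^aR^b$ then succeeds with probability $1-o(1)$. On that variant a schedule needs only $(1+o(1))n\ln n$ expected iterations. This is asymptotically less than the runtime $\Theta(n^2/l^2+n\log n)$ of the learner in [3] when $l=o(\sqrt{n/\log n})$.

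## VI. CONCLUSION AND FUTURE WORK

We determined the order of the best feedback-free runtime on JUMP with two bridges and found two thresholds. Below $l/n=1/5$, one attempt to leave the local optimum per round is asymptotically optimal. Just above it, a short return to JUMP followed by a second attempt improves the leading constant. Above $(\sqrt5-1)/4$, a schedule can retry without losing its earlier successes, and feedback no longer affects the leading term.

We did not determine the leading constant for $1/5\le\lambda\le\lambda^*$. The bound $49/48$ proves that the transition at $\lambda^*$ is discontinuous, but we do not expect it to be tight. Finding this constant and describing the critical window around $\lambda^*n$ are natural next steps.
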